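# Coresets for Two-Way Fixed Effects Regression with Unbalanced Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coresets for least-squares regression with individual and time fixed effects when the pattern of observed pairs is arbitrary. A coreset is a weighted subset of the original observations on which the same regression, with the fixed effects refitted, has nearly the same objective for every slope vector. We show that its size is governed by the mixing time $\tau$ of the random walk on the observation graph. For $d$ features, we construct in polynomial time an $\varepsilon$-coreset of $\tilde O(d\tau/\varepsilon^3)$ observations, with no other dependence on the numbers of individuals and periods. We prove that $\Omega(d\tau/\varepsilon^2)$ observations can be necessary when $\varepsilon\ge d^{-1/2}$. If different copies of an individual or period may receive separate effects, then $O(d\tau/\varepsilon^2)$ observations suffice. As a consequence, the effective resistances among any $n$ vertices of a graph are preserved by a reweighted subgraph with $\tilde O(n\tau/\varepsilon^3)$ edges, however large the graph is.

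## 1 Introduction

A panel dataset records features $x_{it}\in\mathbb R^d$ and outcomes $y_{it}\in\mathbb R$ for individuals $i\in[N]$ and periods $t\in[T]$. Usually only some set $E$ of the pairs is observed. A standard way to analyze such data is the two-way fixed effects (TWFE) regression
$$\min_{\beta\in\mathbb R^d}\ \min_{\alpha\in\mathbb R^N,\,\gamma\in\mathbb R^T}\ \sum_{(i,t)\in E}(y_{it}-x_{it}^\top\beta-\alpha_i-\gamma_t)^2 .$$
The effects $\alpha_i,\gamma_t$ absorb unobserved heterogeneity that may be correlated with the features. The same regression is used for workers and firms [1] and for students and teachers [11], where $E$ is very sparse.

Huang, Sudhir and Vishnoi [9] introduced coresets for panel regression, aiming at sizes independent of $N$ and $T$. They set the fixed effects model aside because its number of parameters grows with the panel. This leaves a question: *can a regression with $N+T$ fixed effects be reproduced from far fewer than $N+T$ of its observations?*

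The usual tools do not answer it. Treating the effects as regressors gives at least $N+T-1$ rows. Partialling them out gives a small set of transformed rows, but these are no longer records of the dataset. Once the effects are minimized out, the objective is not a sum over observations, so the Feldman–Langberg framework [7] does not apply.

It helps to view the observations as edges between individuals and periods. The effects fit any forest exactly, so all information about $\beta$ lies in cycles. For example, a uniform sample of $o(N)$ observations from a complete $N\times N$ panel is a forest with high probability, and then its objective is identically zero.

**Our contributions.** Let $\tau$ be the mixing time of the observation graph (Definition 2.2). We make no assumption on the features or outcomes. The notation $\tilde O$ hides only logarithms of the displayed parameters.

1. We construct an $\varepsilon$-coreset for TWFE of size $\tilde O(d\tau/\varepsilon^3)$ (Theorem 5.1). It can also preserve the dependence of the objective on any chosen effects, each of which counts as one more feature.
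2. We prove a lower bound of $\Omega(\tau\min\{d/\varepsilon^2,d^2\})$ (Theorem 5.2). Hence for constant $\varepsilon$ the worst-case size is $\tilde\Theta(d\tau)$.
3. For *split* coresets, in which copies of one individual or period may have separate effects, we obtain size $O(d\tau/\varepsilon^2)$ (Theorem 4.1). For constant $\varepsilon$ this is optimal up to a constant factor.
4. We deduce coresets for TWFE with $\mathsf{AR}(q)$ errors, and Schur complement sparsifiers that are small subgraphs (Corollary 5.3).

Split coresets come from an identity that writes the objective as an average over short closed walks. This does not give a subset of the data, because overlapping walks create new cycles. We therefore use a different, two-stage construction. The first stage deletes a region that carries little of the objective, and rebuilds it as shallow trees that the random walk reaches quickly from everywhere. The second stage deletes, contracts and reweights edges at random, so that every term of Kirchhoff's cycle expansion of the objective is a martingale. The first stage makes long cycles negligible, and the second leaves few independent cycles.

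### 1.1 Related work

Cross-sectional least squares has coresets of size $O(d/\varepsilon^2)$ [3, 4]. The panel coresets of [9] and the time series coresets of [10] use objectives that are sums over individuals. Time effects remove this structure. We know of no earlier coreset bound below $N+T-1$ for TWFE on general unbalanced panels.

Jochmans and Weidner [11] relate the statistical precision of fixed effects to the connectivity of the observation graph. Halkiewicz [8] uses packings of its cycles for exact inference.

The closest work is on graph sparsification. Approximate Schur complements [6] are small graphs on the terminals, but their edges need not be edges of the input. Li and Schild [14] preserve an $n$-dimensional space of demands by a weighted *minor* with $O(n\log n/\varepsilon^2)$ edges; see also [5]. Undoing their contractions restores paths of a random spanning tree. Even in a bounded-degree expander on a vertex set $V$, such a tree has diameter of order $\sqrt{|V|}$ [15], whereas $\tau=O(\log|V|)$. Our second stage adapts the elimination process of Li and Schild. The first stage and the control of cycle lengths are what turn a small minor into a small subgraph.

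## 2 $\ell_2$-regression with two-way fixed effects

The *observation graph* $G=(V,E)$ has a vertex for each individual and each period, and an edge $e=(i,t)$ with data $(x_e,y_e)$ for each observation. Parallel edges are allowed. We assume that $G$ is connected and write $m=|E|$. The analyst may name a possibly empty set $F\subseteq V$ of vertices whose effects are of interest.

**Definition 2.1 (TWFE objective).** For weights $w\in\mathbb R_{\ge0}^E$ and parameters $\zeta=(\beta,\delta)\in\mathbb R^d\times\mathbb R^F$, let
$$\psi_w(\zeta)=\min\sum_{e=(i,t)\in E}w_e\,(y_e-x_e^\top\beta-\alpha_i-\gamma_t)^2,$$
where the minimum is over all effects $(\alpha,\gamma)$ that agree with $\delta$ on $F$. We write $\psi$ when all weights are $1$.

Let $D$ be the degree matrix of $G$ and $\mathcal L$ its Laplacian. The lazy random walk has transition matrix $P=I-\frac12D^{-1}\mathcal L$ and stationary distribution $\pi(x)=\deg(x)/2m$.

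**Definition 2.2 (Mixing time).** The mixing time $\tau$ is the least integer such that $\|P^\tau(x,\cdot)-\pi\|_{\rm TV}\le1/4$ for all $x\in V$.

A complete panel has $\tau\le2$. An $N\times N$ panel whose pairs are observed independently with probability $N^{c-1}$, for fixed $c\in(0,1]$, has $\tau=O(1/c)$ with high probability. A graph with constant spectral gap has $\tau=O(\log m)$.

Throughout, $\ell=4\tau$. We use the standard bound [13]
$$P^\ell(x,y)\ge\pi(y)/2\qquad\text{for all }x,y\in V. \tag{1}$$
To see it, note that any two rows of $P^{2\tau}$ are at total variation distance at most $1/4$. Reversibility and Cauchy–Schwarz then give $P^{\ell}(x,y)/\pi(y)=\sum_vP^{2\tau}(x,v)P^{2\tau}(y,v)/\pi(v)\ge(3/4)^2$.

## 3 Our coreset definitions

**Definition 3.1 (Coresets for TWFE).** An $\varepsilon$-coreset is a weight function $w:E\to\mathbb R_{\ge0}$ such that $\psi_w(\zeta)\in(1\pm\varepsilon)\psi(\zeta)$ for every $\zeta$. Its size is the number of observations with positive weight.

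Thus a coreset is evaluated by running the ordinary weighted TWFE regression on the selected records. We also consider a relaxation.

**Definition 3.2 (Split coresets).** Let $F=\emptyset$. A split panel is a weighted panel in which every individual or period is a copy of an original one. Each of its observations is a copy of an original observation $(i,t)$ and joins a copy of $i$ to a copy of $t$. It is a split $\varepsilon$-coreset if its TWFE objective lies in $(1\pm\varepsilon)\psi(\beta)$ for every $\beta$. Its size is its number of observations.

**Network form.** Orient each edge from its individual to its period. For a *potential* $\phi:V\to\mathbb R$, let $\nabla\phi_e=\phi(\text{head})-\phi(\text{tail})$. With $\phi(i)=-\alpha_i$ and $\phi(t)=\gamma_t$, we have $\nabla\phi_e=\alpha_i+\gamma_t$.

Put $n=d+1+|F|$. Let $z_e\in\mathbb R^n$ list $x_e$, the indicators of the vertices of $F$ incident to $e$, and $y_e$. Call a potential *admissible* if it is constant on $F$. Then $\psi_w(\zeta)=Q_w(\theta)$ for $\theta=(-\beta,-\delta,1)$, where
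$$Q_w(\theta)=\min_{\phi\text{ admissible}}\ \sum_ew_e\,(r_e-\nabla\phi_e)^2,\qquad r_e=z_e^\top\theta. \tag{2}$$
We identify this quadratic form with its matrix and approximate it for all $\theta$. The upper bound proofs do not use that $G$ is bipartite.

For a walk $\omega$, let $z(\omega)$ be the sum of the data on its edges, with a minus sign for each edge traversed backwards. Define $r(\omega)$ in the same way. During the construction we allow $w_e=\infty$, which imposes the constraint $r_e=\nabla\phi_e$. The edges of infinite weight will always form a forest when $F$ is identified to a single vertex, so these constraints are feasible.

**Normalization.** Subtracting an admissible gradient from a coordinate of $z$ changes none of the forms $Q_w$. So we may replace the data by their residuals for unit weights. We then discard the directions $\theta$ with $r=0$ and change basis. This gives data of dimension at most $n$ with
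$$\sum_ez_ez_e^\top=I,\qquad\langle r,\nabla\phi\rangle=0\ \text{ for all }\theta\text{ and all admissible }\phi. \tag{3}$$
The full objective is now $I$. The second condition implies that the data on a uniformly random edge leaving any $x\notin F$ have mean zero. Weights that work for the normalized data also work for the raw data.

## 4 Split coresets for TWFE

**Theorem 4.1 (Split coresets).** For every $\varepsilon\in(0,1)$, every panel with mixing time $\tau$ has a split $\varepsilon$-coreset of size $O(d\tau/\varepsilon^2)$.

We use the theorem of Batson, Spielman and Srivastava [3]: for finitely many $v_i\in\mathbb R^n$ and $\eta\in(0,1)$, there are coefficients $c_i\ge0$, with $O(n/\eta^2)$ of them nonzero, such that $\sum c_iv_iv_i^\top$ lies between $(1\pm\eta)\sum v_iv_i^\top$.

*Proof.* A closed walk $\omega$ with $j$ edges can be unrolled into a cycle on fresh copies of its vertices. With weight $jc$ on each edge, this cycle has the form $c\,z(\omega)z(\omega)^\top$. Forms of disjoint cycles add. It therefore suffices to approximate $I$ by a nonnegative combination of such forms with small total length.

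*An exact identity.* Run the lazy walk in blocks of $\ell$ steps. After a block from $x$ to $y$, stop with probability $\pi(y)/(2P^\ell(x,y))$, which is at most $1$ by (1). Call the resulting walk, with holding steps omitted, a *leg*. This is the classical construction of a strong stationary time [2]. From any start, a leg has $j$ blocks and ends at $y$ with probability $2^{-j}\pi(y)$.

If a leg starts from $\pi$, then so does each block that it reaches. By (3), the accumulated data form a martingale, and a block started from $\pi$ has second moment $\frac\ell{2m}I$. Hence the data $Y$ of a leg have mean zero from every start, and $\mathbb E\,YY^\top=\frac\ell mI$ from $\pi$.

Draw $v_1,v_2,v_3$ independently from $\pi$. Join them cyclically by independent legs conditioned on their endpoints. Let $\omega$ be the resulting closed walk and $Y_1,Y_2,Y_3$ the data of its legs. Given any one leg, the next is an unconditioned leg from its endpoint, because the third vertex is still distributed as $\pi$. So the cross terms vanish, and
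$$I=\frac m{3\ell}\,\mathbb E\,z(\omega)z(\omega)^\top .$$

*Controlling the lengths.* Write $I=\sum_{j\ge1}M_j$, where $M_j$ is the contribution of the event that the largest number of blocks in a leg is $j$. We have $z(\omega)z(\omega)^\top\preceq3\sum_aY_aY_a^\top$.

The event that a leg other than $a$ has $j$ blocks is independent of $Y_a$, and has probability at most $2\cdot2^{-j}$. If leg $a$ has $j$ blocks, with data $X_1,\dots,X_j$, then $Y_aY_a^\top\preceq j\sum_iX_iX_i^\top$. Ignoring the stopping decisions after blocks $i$ and $j$ gives
$$\mathbb E[X_iX_i^\top;\ \text{the leg has $j$ blocks}]\preceq2^{2-j}\tfrac\ell{2m}I .$$
Together these bounds give $M_j\preceq12j^22^{-j}I$.

Put $\eta_j=c\,\varepsilon2^{j/2}$ for a small absolute constant $c$. If $\eta_j<1$, apply [3] to $M_j$ with accuracy $\eta_j$. Otherwise discard $M_j$. The total error is at most $\sum_j12\eta_jj^22^{-j}\le\varepsilon$. The total length is at most $\sum_j3j\ell\cdot O(n/\eta_j^2)=O(d\tau/\varepsilon^2)$. ∎

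## 5 Coresets for TWFE

We now state the main theorem. Recall that $n=d+1+|F|$; we may assume $n\ge2$.

**Theorem 5.1 (Coresets for TWFE).** There is a randomized algorithm that, given a panel with mixing time $\tau$, a set $F$ and $\varepsilon\in(0,1/2]$, constructs with probability at least $0.9$ an $\varepsilon$-coreset of size
$$O\!\left(\frac{n\tau}{\varepsilon^3}\,\log^2n\,\log\frac{n\tau}\varepsilon\right).$$
It uses an expected $\operatorname{poly}(m,n,1/\varepsilon)$ arithmetic operations. The same holds for the form (2) on any connected loopless multigraph, with $n$ an upper bound on both $|F|$ and the dimension of the data.

Neither the factor $d$ nor the factor $\tau$ can be improved.

**Theorem 5.2 (Size lower bound).** Let $d\ge2$, $\tau\ge200$, $\varepsilon\in(0,1/2]$ and $F=\emptyset$. There are panels with arbitrarily large $N$ and $T$ and mixing time at most $\tau$ for which every $\varepsilon$-coreset has size $\Omega(\tau\min\{d/\varepsilon^2,d^2\})$, and every split $\varepsilon$-coreset has size $\Omega(d\tau)$.

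**Corollary 5.3 (Consequences).**

(a) *Schur complements.* Let $G$ be a connected graph with mixing time $\tau$ and $n$ terminals. It has a reweighted subgraph with $\tilde O(n\tau/\varepsilon^3)$ edges whose Schur complement onto the terminals is within $1\pm\varepsilon$ of that of $G$. In particular, effective resistances between terminals are preserved within $1\pm O(\varepsilon)$.

(b) *Autocorrelated errors.* Let $E_q$ be the set of pairs $(i,t)$ such that $i$ is observed in all of the periods $t-q,\dots,t$. Suppose that its graph has mixing time $\tau$. With $u_{it}=y_{it}-x_{it}^\top\beta-\alpha_i-\gamma_t$, consider
$$\min_{\alpha,\gamma}\sum_{(i,t)\in E_q}\Big(u_{it}-\sum_{j=1}^q\rho_ju_{i,t-j}\Big)^2 .$$
A weighted set of $\tilde O(qd\tau/\varepsilon^3)$ pairs preserves this objective within $1\pm\varepsilon$ for all $\beta$ and all $\rho$ with $\sum_j\rho_j\ne1$.

(c) *Bottlenecks.* Let $F=\emptyset$, and suppose that deleting $m_0$ observations leaves $k_0$ components, each with mixing time at most $\tau$. Then there is an $\varepsilon$-coreset of size $\tilde O((k_0d+m_0)\tau/\varepsilon^3)$.

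*Proof.* For (a), let $F$ be the set of terminals and $z_e=((\nabla\mathbf 1_u)_e)_{u\in F}$. Then $Q_w$ is the Schur complement.

For (b), the filtered effects $(1-\sum_j\rho_j)\alpha_i$ and $\gamma_t-\sum_j\rho_j\gamma_{t-j}$, for $t>q$, range over all vectors. So the objective is (2), where $z_{it}$ lists the $q+1$ observations and $\theta=(1,-\rho)\otimes(-\beta,1)$.

For (c), keep the deleted observations with weight $1$. Apply Theorem 5.1 to each component, taking for $F$ the endpoints of these observations that lie in it. ∎

### 5.1 Algorithm for Theorem 5.1

Put $\kappa=1/\ell$, $\lambda=C/\varepsilon$ and $k=\lceil Cn\log n\rceil$, where $C$ is a large absolute constant. For $h\in V$, let $u_h$ be the solution of
$$(\mathcal L+\kappa D)u_h=2m\kappa\,\mathbf 1_h .$$
For a function $u$ on $V$, put $\Gamma(u)=\sum_{e=xy}(u(x)+u(y))z_ez_e^\top$.

**Algorithm 1: Coreset construction for TWFE**

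1. Normalize the data as in (3).
2. Draw *hubs* $h_1,\dots,h_k$ independently from $\pi$, each conditioned on $\operatorname{tr}\Gamma(u_h)+\sum_{x\in F}u_h(x)\le6n$. Put $g_j=u_{h_j}/k$, $g=\sum_jg_j$ and $O_\mu=\{x:g(x)\le\mu\}$.
3. Replace the graph on $B=V\setminus O_\lambda$ by shallow random trees of infinite weight rooted at hubs. Reweight the edges leaving $B$, and remove the vertices that are poorly connected to the hubs (Section 5.6).
4. Delete, contract and reweight edges at random until few have finite positive weight (Section 5.7).
5. Keep the edges on short cycles and the tree branches that they use.
6. Replace the infinite weights by a large finite number and output the weights.

### 5.2 Useful facts for Theorem 5.1

**Matrix Chernoff [17].** Let $X_j$ be independent positive semidefinite $p\times p$ matrices with $\|X_j\|\le R$ and $\sum_j\mathbb EX_j\preceq\mu I$. Then $\Pr[\|\sum_jX_j\|\ge2\mu]\le p(e/4)^{\mu/R}$.

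**Matrix Freedman [16].** Consider a symmetric $p\times p$ matrix martingale that starts at $0$ and has increments of norm at most $R$. The probability that at some time it has norm at least $\varepsilon$, while its predictable quadratic variation has norm at most $\nu$, is at most $2p\exp(-\varepsilon^2/(2\nu+2R\varepsilon/3))$.

**Wilson's algorithm [18].** For a finite Markov chain that is absorbed almost surely, Wilson's algorithm samples a spanning forest directed towards the absorbing states. The branch from each state has the law of the loop erasure of the chain started there. For the random walk on a weighted graph absorbed at one vertex, the output is a spanning tree with probability proportional to the product of its weights.

**Kirchhoff's expansion** (see, e.g., [12]). Let a connected multigraph, possibly with loops, have finite positive weights, and let $F=\emptyset$. Write $w(S)=\prod_{e\in S}w_e$, and let $Z$ be the sum of $w(S)$ over spanning trees. Then
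$$Q_w=\frac1Z\sum_Sw(S)\,z(C_S)z(C_S)^\top, \tag{4}$$
where $S$ ranges over the connected spanning subgraphs with exactly one cycle $C_S$. Indeed, $Q_w(\theta)$ is the ratio of the weighted Gram determinants of the reduced incidence matrix with and without the extra column $r$. Expand both by Cauchy–Binet. The nonzero minors are $\pm r(C_S)$ and $\pm1$, respectively.

### 5.3 Proof of Theorem 5.1

The proof rests on four lemmas. The first says that the hubs are well spread.

**Lemma 5.4 (Hubs).** With probability at least $0.98$,
$$\Gamma(g)\preceq8I,\qquad g\le8\text{ on }F,\qquad\sum_{j}(g-g_j)(h_j)\le200k. \tag{5}$$

The second says that deleting the region around the hubs costs little.

**Lemma 5.5 (Deleting a region).** Assume (5). For $\mu\ge256$, the form (2) of the induced subgraph $G[O_\mu]$, with unit weights, is at least $(1-O(1/\mu))I$.

The third uses the deleted region to build shortcuts.

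**Lemma 5.6 (Shortcuts).** Assume (5). With probability at least $0.98$, Line 3 produces:

- vertex-disjoint trees $\mathcal T_j\subseteq G[B]$ of depth $O(\tau)$, each empty or rooted at $h_j$;
- a set $A$ with $O_{\lambda/16}\subseteq A\subseteq O_\lambda$;
- finite positive weights on the edges between the trees and $A$.

They have the following properties. Let $G'$ consist of $G[A]$ with unit weights together with these edges, with each tree contracted to a vertex. Let $U$ consist of the contracted trees, the hubs in $A$, and $F$. Then the form of $G'$ is at most $(1+64/\lambda)I$, and from every vertex the random walk on $G'$ reaches $U$ in $O(\lambda\tau)$ expected steps.

Here contracting a tree means giving its edges infinite weight. Equivalently, an edge leaving $\mathcal T_j$ receives the data of the path from $h_j$ through that edge.

The last lemma turns a small hitting time into a small subgraph.

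**Lemma 5.7 (Few short cycles).** Let a graph $G'$ have finite positive weights and form $Q'$, and let $U\supseteq F$ be a set of its vertices. Suppose that the random walk reaches $U$ from every vertex in at most $\bar\tau$ expected steps, where $\bar\tau$ is a positive integer. Let $p\ge2$ be at least $|U|$ plus the dimension of the data. There are
$$s=O(\varepsilon^{-2}p\log p),\qquad L=O(\bar\tau\log(p\bar\tau/\varepsilon))$$
such that, with probability at least $0.97$, we find weights $w$ with values in $[0,\infty]$ satisfying
$$(1-2\varepsilon)Q'\preceq Q'_w\preceq(1+\varepsilon)Q'.$$
When $U$ is identified to one vertex, the support of $w$ is a union of at most $s$ cycles of length at most $L$, and the edges of infinite weight form a forest.

*Proof of Theorem 5.1.* All three random stages succeed with probability at least $0.93$. Since $G'$ contains $G[O_{\lambda/16}]$, Lemmas 5.5 and 5.6 show that its form lies between $(1\pm\varepsilon)I$.

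Apply Lemma 5.7 with $p=O(n\log n)$ and $\bar\tau=O(\tau/\varepsilon)$. Each of the $s$ cycles has at most two edges incident to $U$. For each selected edge that leaves a tree, add its branch in that tree with infinite weight. This realizes $Q'_w$ on a subgraph of $G$ with at most $sL+2s\cdot O(\tau)$ edges, which is the claimed size.

It remains to make the weights finite. Let the finite weights sum to $W$, and let there be $m_\infty$ infinite ones. Replace each of them by $M=4Wm_\infty/\varepsilon$. The form can only decrease. Conversely, suppose that an admissible $\phi$ has cost $a^2$ on the finite edges and cost $b^2$ on the edges of weight $M$. Its residuals on the latter have absolute sum at most $b\sqrt{m_\infty/M}$. These edges form a forest when $F$ is identified to a vertex. So we can make their residuals zero by an admissible change of $\phi$ of at most that amount at each vertex. The cost is then at most
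$$\big(a+2b\sqrt{Wm_\infty/M}\big)^2=(a+\sqrt\varepsilon\,b)^2\le(1+\varepsilon)(a^2+b^2).$$
Thus the total error is $O(\varepsilon)$, and we rescale $\varepsilon$.

The mixing time is polynomial in $m$. Each stage consists of linear algebra, shortest path computations, and random processes of polynomial expected length, which gives the running time. ∎

### 5.4 Proof of Lemma 5.4: Choosing the hubs

Put $\sigma=2/(2+\kappa)$, so that $\sigma^\ell\ge e^{-1/2}>0.6$. Since $\mathcal L+\kappa D=(2+\kappa)D(I-\sigma P)$,
$$u_h(x)=(1-\sigma)\sum_{t\ge0}\sigma^t\,\frac{P^t(x,h)}{\pi(h)}.$$
In particular, $\sum_h\pi(h)u_h(x)=1$ for every $x$. Bound (1) persists for all later times, so $u_h\ge\sigma^\ell/2$. Put $b=2m\kappa/k$ and $b_x=b\cdot|\{j:h_j=x\}|$. For every choice of hubs,
$$(\mathcal L+\kappa D)g(x)=b_x,\qquad\sigma Pg\le g,\qquad g\ge0.3,\qquad\sum_x\pi(x)g(x)=1. \tag{6}$$

Consider the block diagonal matrix with blocks $\Gamma(u_h)$ and $\operatorname{diag}(u_h(x))_{x\in F}$. For $h\sim\pi$, its expectation is at most $2I$ and its expected trace is at most $3n$. So the condition in Line 2 has probability at least $1/2$. After conditioning, the matrix has norm at most $6n$ and expectation at most $4I$. Matrix Chernoff gives the first two parts of (5) with probability $0.99$.

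The conditioning also gives $\mathbb Eu_{h_i}(x)\le2$ for each fixed $x$. By independence, $\mathbb E(g-g_j)(h_j)\le2$. Markov's inequality gives the third part with probability $0.99$. ∎

### 5.5 Proof of Lemma 5.5: Deleting the region around the hubs

Let $\mathcal L_\mu$ be the Laplacian of $G[O_\mu]$. Let $P_\mu=I-\frac12D^{-1}\mathcal L_\mu$, where $D$ still holds the degrees in $G$. This walk stays in place whenever the lazy walk would leave $O_\mu$. We first show that it still mixes on a smaller set.

**Lemma 5.8 (Confined walk).** Let $\mu\ge32$ and $W=O_{\mu/16}$. Then $\pi(W)\ge1/2$, and $P_\mu^{2\ell}(x,y)\ge\pi(y)/8$ for all $x,y\in W$.

*Proof.* The first claim follows from (6) and Markov's inequality.

For the lazy walk $X_t$, the process $\sigma^tg(X_t)$ is a nonnegative supermartingale. So from $x\in W$ the walk leaves $O_\mu$ within $\ell$ steps with probability at most $\sigma^{-\ell}/16\le1/8$. Let $\pi(v)q_x(v)$ be the probability that it is at $v$ at time $\ell$ without having left. By (1), the deficit $\delta_x=(1/2-q_x)_+$ has $\pi$-mean at most $1/8$. By reversibility,
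$$\frac{P_\mu^{2\ell}(x,y)}{\pi(y)}\ge\sum_v\pi(v)q_x(v)q_y(v)\ge\sum_v\pi(v)\Big(\frac14-\frac{\delta_x(v)+\delta_y(v)}2\Big)\ge\frac18.\qquad∎$$

*Proof of Lemma 5.5.* Let $W=O_{\mu/16}$, and let $\mathcal E(\phi)=\sum(\nabla\phi_e)^2$, summed over the edges of $G[O_\mu]$.

*A Poincaré inequality.* Suppose that $\sum_{x\in W}\pi(x)\phi(x)=0$. Lemma 5.8 and the operator inequality $I-P_\mu^{2\ell}\preceq2\ell(I-P_\mu)$ in $L^2(\pi)$ give
$$\frac18\sum_{x\in W}\pi(x)\phi(x)^2\le\frac18\sum_{x,y\in W}\pi(x)\pi(y)(\phi(x)-\phi(y))^2\le2\langle\phi,(I-P_\mu^{2\ell})\phi\rangle_\pi\le\frac\ell m\,\mathcal E(\phi).$$
Therefore
$$\kappa\sum_{x\in W}\deg(x)\phi(x)^2\le16\,\mathcal E(\phi). \tag{7}$$

*A cutoff estimate.* The next step is a discrete Caccioppoli inequality. Let $\chi=(1-16g/\mu)_+$, which vanishes outside $W$. Name the endpoints of each edge $x_e,y_e$ so that $g(x_e)\ge g(y_e)$, and put $S=\sum_e\phi(y_e)^2(\nabla\chi_e)^2$. If $\chi(y)>0$, then by (6)
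$$\mathcal L\chi(y)\le-\tfrac{16}\mu\,\mathcal Lg(y)\le\tfrac{16}\mu\,\kappa\deg(y)g(y)\le\kappa\deg(y).$$
Multiply by $\chi(y)\phi(y)^2$, sum by parts, and use (7). This gives
$$S+\sum_e\chi(x_e)\,|\nabla\chi_e|\,\big(\phi(y_e)^2-\phi(x_e)^2\big)\le16\,\mathcal E(\phi).$$
A term of the second sum vanishes unless $e$ lies in $G[W]$. Its absolute value is at most
$$|\nabla\chi_e|\big(2|\phi(y_e)||\nabla\phi_e|+(\nabla\phi_e)^2\big)\le\tfrac12\phi(y_e)^2(\nabla\chi_e)^2+3(\nabla\phi_e)^2.$$
Hence $S\le38\,\mathcal E(\phi)$.

*Rerouting the residuals.* Fix a unit vector $\theta$, so that $\|r\|=1$. Let $\mathcal C$ be the space of edge vectors that are supported on $G[O_\mu]$ and orthogonal to all admissible gradients. The form of $G[O_\mu]$ at $\theta$ is the squared length of the projection of $r$ onto $\mathcal C$. It therefore equals $1-\operatorname{dist}(r,\mathcal C)^2$.

Let $\xi=\min\{1,2\chi\}$ and $r'_e=\xi(x_e)r_e$. Then $r'$ is supported on $G[W]$. We have $\xi=1$ on $O_{\mu/32}$, which contains $F$ by (5). Again by (5),
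$$\|r-r'\|^2\le R:=\sum_{e:\,g(x_e)>\mu/32}r_e^2\le\frac{256}\mu .$$

Let $\phi$ be admissible, and shift it to have $\pi$-mean zero on $W$. Then $\xi\phi$ is admissible, and
$$\nabla(\xi\phi)_e=\xi(x_e)\nabla\phi_e+\phi(y_e)\nabla\xi_e.$$
We have $|\nabla\xi_e|\le2|\nabla\chi_e|$, and $\nabla\xi_e=0$ unless $g(x_e)>\mu/32$. So (3) gives
$$|\langle r',\nabla\phi\rangle|=\Big|\sum_er_e\,\phi(y_e)\nabla\xi_e\Big|\le2\sqrt{RS}\le13\sqrt{R\,\mathcal E(\phi)}.$$
Thus $\operatorname{dist}(r',\mathcal C)\le13\sqrt R$, and $\operatorname{dist}(r,\mathcal C)^2\le196R=O(1/\mu)$. ∎

### 5.6 Proof of Lemma 5.6: Building the shortcuts

Write $O=O_\lambda$, and put $a(x)=g(x)-\lambda>0$ for $x\in B$. By (5), $B\cap F=\emptyset$. An edge is *inner* if both of its ends are in $B$. A *boundary* edge $e=xy$ has $x\in B$ and $y\in O$, and its *flux* is $f_e=g(x)-g(y)\ge a(x)$. Let $K$ be a large absolute integer constant, chosen before $C$.

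**Step 1: Routes from the hubs to the boundary.** At $x\in B$, the equation in (6) rearranges to
$$J(x):=b_x+\sum_{\text{inner }xx'}a(x')=\sum_{\text{inner }xx'}a(x)+\sum_{\text{boundary }e\ni x}f_e+\kappa\deg(x)g(x). \tag{8}$$
In particular, $J(x)\ge(1+\kappa)\deg(x)a(x)$. The two expressions for $J$ define two Markov chains on $B$.

- The *forward* chain crosses each inner edge at $x$ with probability $a(x)/J(x)$. It exits by each boundary edge $e$ at $x$ with probability $f_e/J(x)$. Otherwise it dies.
- The *backward* chain crosses each inner edge $xx'$ with probability $a(x')/J(x)$. For each $j$ with $h_j=x$, it stops with label $j$ with probability $b/J(x)$.

Summing (8) over a component of $G[B]$ shows that the component contains a hub. So the backward chain stops almost surely.

Start the forward chain with mass $b$ and label $j$ at each $h_j\in B$. By (8), $J$ solves the linear system that uniquely determines the total mass of visits to each vertex. So the visits to $x$ have mass $J(x)$, and mass $f_e$ exits by $e$.

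A *route* is a labelled forward trajectory $h_j=x_0,\dots,x_t$ followed by an exit $e$. Its mass is
$$\frac{b\,f_e}{a(x_t)}\prod_{i=0}^t\frac{a(x_i)}{J(x_i)}. \tag{9}$$
This is also $f_e$ times the probability that the backward chain from $x_t$ retraces the route and stops with label $j$.

**Step 2: Two estimates for routes.** Split each exit probability into $a(x)/J(x)$ and an *extra* part $(f_e-a(x))/J(x)$. Apart from extra exits, the forward chain then takes every edge at $x$ with the same probability, and these probabilities total at most $1/(1+\kappa)$.

By (3), the data accumulated on these ordinary steps form a martingale. Its second moment, summed over all starting mass, is $\sum_{x\in B}a(x)\sum_{e\ni x}z_ez_e^\top\preceq\Gamma(g)$. The extra exits have second moment $\sum_e(f_e-a(x))z_ez_e^\top\preceq\Gamma(g)$. Hence
$$\sum_{\text{routes }\omega}\operatorname{mass}(\omega)\,z(\omega)z(\omega)^\top\preceq4\Gamma(g)\preceq32I. \tag{10}$$

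Define the disjoint *cells* $B_j=\{x\in B:g_j(x)>g(x)/2\}$. A route with label $j$ is *good* if it stays in $B_j$ until it exits and has at most $K\ell$ inner edges.

On $B\setminus B_j$ we have $g-g_j>\lambda/2$. Since $(\mathcal L+\kappa D)(g-g_j)\ge0$, the average of $g-g_j$ over the neighbors of a vertex is at most $1+\kappa$ times its value there. So $g-g_j$, set to zero upon exit or death, is a supermartingale for the forward chain. The chain from $h_j$ therefore visits $B\setminus B_j$ with probability at most $2(g-g_j)(h_j)/\lambda$. It crosses more than $K\ell$ inner edges with probability at most $(1+\kappa)^{-K\ell}\le2^{-K}$. By (5), the routes that are not good have total mass
$$m_{\rm bad}\le kb\,(400/\lambda+2^{-K}). \tag{11}$$

**Step 3: The trees.** Independently in each cell $B_j$, run Wilson's algorithm for the backward chain, absorbed when it stops or leaves $B_j$. By (9), closed walks have the same probability in the two chains. So the expected number of visits to a starting vertex is at most $1+1/\kappa$, and the algorithm takes polynomial expected time.

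Let $\mathcal T_j$ be formed by the branches that stop with label $j$ after at most $K\ell$ edges. It is empty or a tree rooted at $h_j$. For a boundary edge $e$ at $\mathcal T_j$, let $\tilde z_e$ be the data of the path from $h_j$ along $\mathcal T_j$ and through $e$. Put $N_j=\sum_ef_e\tilde z_e\tilde z_e^\top$, summed over these edges.

We claim that loop erasure does not increase the second moment in (10). A backward trajectory decomposes uniquely into its loop erasure and one closed walk at each vertex of that path, where each closed walk avoids the earlier vertices of the path. Reversing all these closed walks is an involution on the routes inside $B_j$. It preserves the loop erasure and, by (9), the mass. The data of a route and of its image average to the data of the loop-erased route. Convexity and (10) give
$$\sum_j\mathbb EN_j\preceq32I.$$

Discard $\mathcal T_j$ if $\operatorname{tr}N_j>Kn/k$. The expected number of discarded trees is at most $32k/K$. By independence and matrix Chernoff, with probability $0.99$,
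$$\sum_{j\text{ retained}}N_j\preceq64I. \tag{12}$$

Call a boundary edge *live* if it is incident to a retained tree. We bound the total flux of the other boundary edges. Before discarding, its expectation is at most $m_{\rm bad}$, by Wilson's theorem and (9). The total flux leaving cell $B_j$ does not depend on the trees, and is at most $b$ plus the mass of bad routes that exit from $B_j$. So discarding loses at most $32kb/K+m_{\rm bad}$ more in expectation. By (11), the total is at most $kb/2000$ when $K$ and $C$ are large. Thus with probability $0.99$,
$$\sum_{e\text{ not live}}f_e\le kb/20=2m\kappa/20. \tag{13}$$

**Step 4: Trimming and the hitting time.** For $y\in O$, the equation in (6) reads
$$(\mathcal L_\lambda+\kappa D)g(y)=b_y+\sum_{\text{boundary }e\ni y}f_e .$$
Let $g^*$ solve the same system on $O$ with only the live edges on the right. The matrix $\mathcal L_\lambda+\kappa D=(2+\kappa)D(I-\sigma P_\lambda)$ has a nonnegative inverse. Hence $0\le g^*\le g\le\lambda$ and $g^*\ge\sigma P_\lambda g^*$. Summing the difference of the two systems and using (13) gives $\sum_{y\in O}\pi(y)(g-g^*)(y)\le1/20$.

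Let $W=O_{\lambda/16}$. By (6) and Lemma 5.8, $\sum_{y\in W}\pi(y)g^*(y)\ge0.15-0.05=0.1$. So for $x\in W$,
$$g^*(x)\ge\sigma^{2\ell}P_\lambda^{2\ell}g^*(x)\ge\frac{0.1}{8e}>\frac1{250}.$$

Define $A=\{y\in O:g^*(y)\ge1/250\}$, which therefore contains $W$. Give each live edge that ends in $A$ the weight $f_e/\lambda$. This defines $G'$. Taking the zero potential on $G'$ and using (3) and (12), its form is at most $(1+64/\lambda)I$.

Let $v=2\lambda-g^*$ on $A$, and let $v=0$ on the contracted trees. Let $\mathcal L'$ be the Laplacian of $G'$, and let $y\in A\setminus U$, so that $b_y=0$. We have $v(y)\ge\lambda$, and every neighbor $y'\in O\setminus A$ has $g^*(y')<g^*(y)$. Therefore
$$\mathcal L'v(y)=\sum_{yy':\,y'\in A}\big(g^*(y')-g^*(y)\big)+\sum_{\text{live }e\ni y}\frac{f_e}\lambda v(y)\ \ge\ -\mathcal L_\lambda g^*(y)+\sum_{\text{live }e\ni y}f_e=\kappa\deg(y)g^*(y).$$

So one step from $y$ decreases $v$ in expectation by at least $\kappa/250$ times the probability that the step uses an edge of $G[A]$. Since $0\le v\le2\lambda$, the expected number of such steps before reaching $U$ is at most $500\lambda/\kappa$. Every other step enters $U$. The expected hitting time is at most $1+500\lambda/\kappa=O(\lambda\tau)$. ∎

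### 5.7 Proof of Lemma 5.7: Keeping few short cycles

Make the potentials at $U\setminus F$ additional coordinates of $\theta$, and identify all of $U$ to a single vertex $o$. For any weights, minimizing the new form over the additional coordinates recovers the old form. So it suffices to approximate the new one.

We now have a connected multigraph with unrestricted potentials and data of dimension at most $p$. Write $Q_w$ for its form. Normalize as in Section 3, so that initially $Q_w=\sum_ew_ez_ez_e^\top=I$.

**The process.** Represent each weight as $w_e=w_e'/w_e''$, and redefine
$$w(S)=\prod_{e\in S}w'_e\prod_{e\notin S}w''_e.$$
Formula (4) is unchanged. It also holds with zero and infinite weights as long as $Z>0$: apply it to the graph with those edges deleted or contracted. The condition $Z>0$ implies that the edges of infinite weight form a forest.

Call $e$ *active* if $0<w_e<\infty$. Let $\hat z_e^\top\theta$ be its residual at the minimum in (2). Then $Q_w=\sum_{e\text{ active}}w_e\hat z_e\hat z_e^\top$ and $\partial Q_w/\partial w_e=\hat z_e\hat z_e^\top$.

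Stop when at most $s$ edges are active or $\|Q_w-I\|>\varepsilon$. Otherwise let $a$ be the number of active edges. Since $\operatorname{tr}Q_w\le2p$, at least half of them satisfy $w_e\|\hat z_e\|^2\le4p/a$. Choose $e$ uniformly among these. Let $c$ be the probability that $e$ belongs to the weighted random spanning tree. Draw $\eta=\pm1/\max\{c,1-c\}$ with a uniform sign, and set
$$w'_e\leftarrow(1+\eta(1-c))\,w'_e,\qquad w''_e\leftarrow(1-\eta c)\,w''_e.$$

Both factors are nonnegative, and with probability at least $1/2$ one of them is zero. The value of $Z$ is multiplied by $c(1+\eta(1-c))+(1-c)(1-\eta c)=1$. Each $w(S)$ is affine in $\eta$. Hence *every coefficient $w(S)/Z$ in (4) is a martingale*.

**Concentration.** By (4), $Q_w$ is affine in $\eta$. At $\eta=0$ we have $dw_e/d\eta=w_e$. So the increment of $Q_w$ is exactly $\eta\,w_e\hat z_e\hat z_e^\top$. Since $|\eta|\le2$, its norm is at most $8p/s$, and its conditional second moment is at most
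$$4\cdot\frac{4p}a\cdot\frac2a\,Q_w\preceq\frac{64p}{a^2}I.$$
The process spends at most two steps in expectation at each value of $a$. So the expected norm of the predictable quadratic variation is at most $128p/s$, and this norm is at most $12800p/s$ with probability $0.99$. For $s=O(\varepsilon^{-2}p\log p)$, matrix Freedman shows that with probability at least $0.98$ the process stops with $\|Q_w-I\|\le\varepsilon$ and at most $s$ active edges.

**Long cycles are negligible.** The quantity
$$\Lambda_w=\frac1Z\sum_{S:\,|C_S|>L}w(S)\,\|z(C_S)\|^2$$
is a nonnegative martingale. We bound its initial value. By Cauchy–Schwarz, $\|z(C)\|^2\le|C|\sum_{e\in C}\|z_e\|^2$. Pairs $(S,e)$ with $e\in C_S$ correspond to pairs consisting of a spanning tree and an edge outside it. Hence initially
$$\Lambda_w\le\sum_ew_e\|z_e\|^2\ \mathbb E\big[\,|C_e|;\ |C_e|>L\,\big],$$
where $C_e$ is the cycle that $e$ closes in the weighted random spanning tree, and is empty if $e$ is in the tree.

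By Wilson's theorem, the distance in this tree from a vertex to $o$ is stochastically at most the hitting time of $o$. By Markov's inequality and the Markov property, that time exceeds $2\bar\tau j$ with probability at most $2^{-j}$. So $\Pr[|C_e|>1+4\bar\tau j]\le2^{1-j}$. Since $\sum_ew_e\|z_e\|^2\le p$, a suitable $L=O(\bar\tau\log(p\bar\tau/\varepsilon))$ makes the initial value at most $\varepsilon/100$. With probability $0.99$, the final value is at most $\varepsilon$.

**Pruning.** Let $H$ be the union of all cycles of length at most $L$ in the final support, and set the weights outside $H$ to zero. The support is a forest plus at most $s$ edges, so its cycle space has dimension at most $s$. Cycles chosen successively so that each contains a new edge are linearly independent. Hence $H$ is the union of at most $s$ cycles of length at most $L$.

Pruning can only decrease the form. For a lower bound, regard (2) and (4), with the final weights before pruning, as functions of an arbitrary edge vector $r$. Let $Q^{\rm short}(r)$ be the part of (4) with $|C_S|\le L$. It depends only on $r|_H$, and adding a gradient to $r$ does not change it. So for any $\phi$, with $r'=(r-\nabla\phi)\mathbf 1_H$,
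$$Q^{\rm short}(r)=Q^{\rm short}(r')\le Q_w(r')\le\sum_{e\in H}w_e(r_e-\nabla\phi_e)^2 .$$
The form of $H$ is therefore at least $Q^{\rm short}\succeq Q_w-\Lambda_wI\succeq(1-2\varepsilon)I$. ∎

### 5.8 Proof of Theorem 5.2: Lower bound for TWFE

**The instance.** Let $j=\lfloor(\tau-4)/48\rfloor-3\ge1$. Take a complete bipartite graph $K_{M,M}$ and one of its vertices $o$. For every pair $a<b$ in $[d]$, attach a *gadget* built as follows. Take complete binary trees of depths $j$ and $j+1$, join their roots by a *special* edge, and join every leaf to $o$.

The graph is simple and bipartite. Every cycle through a special edge has at least $2j+4$ edges in its gadget. The special edge of gadget $ab$ has feature vector $e_a-e_b$. All other features and all outcomes are zero.

**Its mixing time.** Assign to each tree vertex its height above the leaves plus $2$, and assign $0$ to $o$. Each lazy step from a tree vertex decreases this value by at least $1/6$ in expectation. So from any gadget the walk reaches $o$ within $48(j+3)$ steps with probability at least $7/8$.

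Let $M\to\infty$ with the gadgets fixed. The stationary mass of $K_{M,M}$ tends to $1$, and a walk started there stays there for any fixed time with probability tending to $1$. After four or more steps, the lazy walk on $K_{M,M}$ is within $1/16$ of uniform. So for large $M$ the mixing time is at most $48(j+3)+4\le\tau$.

**Coresets.** The gadgets meet only at $o$, so their objectives add. Up to a common positive factor,
$$\psi(\beta)=\sum_{a<b}(\beta_a-\beta_b)^2,\qquad\psi_w(\beta)=\sum_{a<b}c_{ab}(\beta_a-\beta_b)^2 .$$
Here $c_{ab}\ge0$, and $c_{ab}=0$ unless the coreset contains a cycle through the special edge of gadget $ab$.

Suppose that $w$ is an $\varepsilon$-coreset. Comparing the traces of the two forms gives $\sum c_{ab}\ge d^2/8$. Their difference has operator norm at most $\varepsilon d$, so its off-diagonal entries satisfy $2\sum(c_{ab}-1)^2\le\varepsilon^2d^3$. Hence $\sum c_{ab}^2\le\varepsilon^2d^3+d^2$. By Cauchy–Schwarz, the number of nonzero $c_{ab}$ is at least
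$$\frac{d^4}{64(\varepsilon^2d^3+d^2)}\ge\frac1{128}\min\{d/\varepsilon^2,d^2\}.$$
Each of them requires $2j+4=\Omega(\tau)$ observations of its own.

**Split coresets.** Call a gadget *used* if the image in $G$ of some cycle of the split panel has a nonzero net number of crossings of its special edge. This image is a circulation, so its support contains a cycle through the special edge. Each used gadget therefore accounts for $\Omega(\tau)$ observations.

If fewer than $d-1$ gadgets are used, there is a nonconstant $\beta$ with $\beta_a=\beta_b$ for all used pairs $ab$. For this $\beta$, the signed sum of $x_e^\top\beta$ around every cycle of the split panel is zero. Its objective is then zero, while $\psi(\beta)>0$. So a split coreset uses at least $d-1$ gadgets. ∎

## 6 Conclusion, limitations, and future work

A regression with $N+T$ fixed effects can be reproduced on a weighted subset of its observations whose size depends only on the number of features, the accuracy and the mixing time. For constant accuracy, the worst-case size is $\tilde\Theta(d\tau)$ for coresets and $\Theta(d\tau)$ for split coresets.

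For $\varepsilon\ge d^{-1/2}$, our upper and lower bounds for coresets differ by a factor $\tilde O(1/\varepsilon)$. The factor $1/\varepsilon$ comes from the trade-off between error and hitting time in Lemmas 5.5 and 5.6, and we do not know whether it is necessary. The bounds are worst-case over graphs with a given mixing time, and Corollary 5.3(c) shows that some slowly mixing panels have much smaller coresets. The construction reads the whole dataset and may output large weights. It is a method for storing and sharing data, and does not speed up a single regression. We have not evaluated it empirically.

Natural next steps are a near-linear-time construction, and coresets for quantile and Poisson regression with two-way effects on sparse panels.
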